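# Robust Structured Prediction with Fenchel-Young Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenchel-Young losses reduce learning over an exponentially large output set to convex optimization, but they offer little protection against wrong labels. Existing noise-tolerant multiclass learners combine binary classifiers, so their running time and error grow with the number of outputs. In this paper, we remove that obstacle. For log-concave inputs and any set of binary structures in dimension $d$, we give a polynomial-time algorithm that accesses the structures only through a MAP oracle. If some linear model has error at most $\eta$, it returns a linear model with error $O(d(d+\log(1/\eta))^2)\,\eta$. The labels are adversarial, no margin is assumed, and the factor does not depend on the input dimension. Under a standard hardness assumption, no constant factor is achievable. Finally, the same method approximately minimizes the trimmed risk of every Fenchel-Young loss with bounded domain.

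## 1. Introduction

Training a predictor usually means replacing its error count by a loss that can be minimized. When outputs are trees, alignments or matchings, that loss must also be computable without listing them. Blondel, Martins and Niculae (2020) gave a general construction. A regularizer $\Omega$ generates a convex Fenchel-Young loss whose gradient is a residual. For quadratic $\Omega$, the loss has a separation margin and requires only a MAP oracle.

Their analysis leaves open how much the replacement costs when labels are wrong. Suppose a linear model predicts the right structure on all but an $\eta$ fraction of examples. Can we efficiently find a model that is almost as good?

For two classes and log-concave inputs, localization gives a positive answer (Awasthi et al., 2017). For $K$ classes, the best polynomial-time guarantee we know of is $\tilde O(K\eta)$, due to Diakonikolas, Kane and Ma (2026). In structured prediction, however, $K$ is exponential, and so are both this factor and the running time. The generic alternative is to fit subsamples small enough to be clean (Kearns and Li, 1993). Its factor grows with the number of parameters, hence with the input dimension.

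**This paper.** We obtain a factor that is **logarithmic in the number of outputs** and **independent of the input dimension**, in polynomial time, for any MAP oracle (Theorem 1). To our knowledge, this is the first such guarantee. We also prove a robustness theorem for general Fenchel-Young losses (Theorem 2).

Both results use the fact that the gradient contributed by one example is the outer product of a residual and an input. Averaging these gradients is unsafe along directions where the clean ones are tiny. We bound the total rescaling that such directions require, independently of the input dimension. A reweighted average then points toward every good model at once.

**Notation.** Inputs are $x\in\mathbb R^p$, and $z=(1,x)$. Scores are $\theta=Wz\in\mathbb R^d$. Matrices carry the Frobenius norm and inner product, and are treated as vectors when convenient. The letters $C,c$ denote universal constants. Running times count oracle calls and real arithmetic, including eigendecompositions.

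**Table of contents.**

- §2 Learning under adversarial label noise;
- §3 Robust gradients;
- §4 Robust structured prediction with a MAP oracle;
- §5 Robust learning with general Fenchel-Young losses;
- §6 Related work.

## 2. Learning under adversarial label noise

In this section, we set up the problem (§2.1), describe the input distributions we cover (§2.2), and show why ordinary risk minimization is not enough (§2.3).

### 2.1 Definitions

Following Blondel et al. (2020), let

$$\hat y_\Omega(\theta)\in\operatorname*{argmax}_{\mu}\ \langle\theta,\mu\rangle-\Omega(\mu),\qquad L_\Omega(\theta;y)=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle,$$

where the maximum is assumed to be attained. The loss is non-negative and convex in $\theta$, with subgradient $\hat y_\Omega(\theta)-y$ (their Proposition 2).

For structured prediction, $\mathcal Y\subset\mathbb Q^d$ is finite and its entries have at most $\ell$ bits. As in their §7.4, all structures have the same norm. Binary structures satisfy this once coded by $\pm1$. A **MAP oracle** returns a maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal Y$.

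The SparseMAP loss (Niculae et al., 2018) is generated by $\frac12\|\cdot\|^2$ on $\operatorname{conv}(\mathcal Y)$. It vanishes exactly when $y$ maximizes $\langle\theta-y,\cdot\rangle$, that is, when

$$\langle\theta,y-y'\rangle\ge\tfrac12\|y-y'\|^2\quad\text{for all }y'\in\mathcal Y. \tag{1}$$

One MAP call therefore verifies (1) or finds a violating $y'$.

> **Definition 1 (Error).** Given a distribution of examples $(x,y)$, $\operatorname{err}(W)$ is the probability that $y$ is not the unique maximizer of $\langle Wz,\cdot\rangle$ over $\mathcal Y$. We write $\mathrm{opt}=\inf_W\operatorname{err}(W)$.

Nothing is assumed about the law of $y$ given $x$.

### 2.2 Input distributions

**Assumptions.** For a known $\kappa\ge1$:

- **A.1.** Light tails: $(\mathbb E|\langle v,x\rangle|^q)^{1/q}\le q$ for all unit $v$ and all $q\ge2$.
- **A.2.** Bounded marginals: for every $n$, the projection of $x$ onto any $n$-dimensional subspace has a density bounded by $\kappa^n$.

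Applying A.1 to each row of a matrix $T$, and then Minkowski's inequality, gives

$$(\mathbb E\|Tz\|^q)^{1/q}\le 2q\|T\|\qquad(q\ge2). \tag{2}$$

**Examples.** Every log-concave density satisfies the assumptions with $\kappa=O(1)$, after approximate whitening and scaling by a constant. Indeed, A.1 follows from Borell's lemma. A.2 follows from the slicing theorem of Klartag and Lehec (2025), which says that an isotropic log-concave density on $\mathbb R^n$ is at most $C^n$.

Any distribution satisfying A.1, perturbed by Gaussian noise of variance $\sigma^2\le1$ per coordinate, qualifies after scaling with $\kappa=O(1/\sigma)$. Arbitrary mixtures of distributions satisfying A.1–A.2 satisfy them too.

### 2.3 Risk minimization is not robust

Up to an additive constant, a Fenchel-Young risk depends on the labels only through $\mathbb E[yz^\top]$. This statistic is easy to manipulate.

> **Proposition 1 (Fragility of risk minimization).** For every small $h>0$, there are a set $\mathcal Y$ of $O(1/h)$ rational points on the unit circle and two distributions, both with standard Gaussian inputs and $\mathrm{opt}\le11h$, such that:
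>
> 1. For every label-independent $\Omega$ finite on $\mathcal Y$, the two risks $W\mapsto\mathbb E L_\Omega(Wz;y)$ differ by a constant.
> 2. Every predictor has error at least $(1-11h)/2$ under one of the two distributions.

The proof is in Appendix A.1. Thus risk minimization can lose a factor proportional to $|\mathcal Y|$, whatever the regularizer, parameter penalty or decoding rule.

## 3. Robust gradients

We now describe a rescaling procedure (§3.1) and use it to build a gradient estimate with small *relative* error in every direction (§3.2).

### 3.1 Stretching

> **Definition 2 (Stretching).** The inputs are a random vector $G$, an initial matrix $A\succ0$, a level $\gamma>0$, and a rule giving each example a weight $\omega_A\ge0$.
>
> Estimate $A^{1/2}\,\mathbb E[\omega_AGG^\top]A^{1/2}$ within $\gamma/2$ in operator norm. If the estimate has a unit eigenvector $u$ with eigenvalue at most $3\gamma/2$, set $v=A^{1/2}u$, replace $A$ by $A+vv^\top$, and repeat. Otherwise stop.

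Two properties are immediate:

- **S.1.** Each step doubles $\det A$ and satisfies $\mathbb E[\omega_A\langle v,G\rangle^2]\le2\gamma$.
- **S.2.** At termination, $\mathbb E[\omega_AGG^\top]\succeq\gamma A^{-1}$.

All estimates in this paper use fresh examples. There are polynomially many of them, each with polynomially bounded variance and inverse-polynomial tolerance. By Chebyshev's inequality, polynomially many examples make them all accurate with probability at least $0.9$. We work on that event throughout.

### 3.2 A relative-error guarantee

In the next result, $a$ plays the role of a normalized residual.

> **Proposition 2 (Robust gradient).** Let $x$ satisfy A.1–A.2, and let $0<\eta\le1/2$ and $0<\epsilon\le1$. Let $a$ be a random vector, arbitrarily dependent on $x$, taking at most $N$ values in the unit ball of $\mathbb R^d$. Put $Z=d\log(N/\eta)+\log^2(1/\eta)$, and suppose that, for a known $\alpha$,
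>
> $$\mathbb E[aa^\top]\succeq\alpha I,\qquad \mathbb E\|a\|^2\le16d\alpha,\qquad \alpha\ge C\kappa^2Z\eta/\epsilon .$$
>
> From samples of $(x,a)$, one can compute in polynomial time a matrix $g$ and an event $\mathcal K$ with $\mathbb P(\mathcal K)\ge1-\alpha$ such that the following holds. For **every** matrix $T\ne0$ and **every** event $\mathcal B$ with $\mathbb P(\mathcal B)\le\eta$, the variable $\xi=\langle a,Tz\rangle\mathbf 1_{\mathcal K\setminus\mathcal B}$ satisfies
>
> $$|\langle g,T\rangle-\mathbb E\xi|<\epsilon\,\mathbb E|\xi| .$$

In particular, if $\langle a,Tz\rangle\ge0$ outside some event of probability $\eta$, then $\langle g,T\rangle>0$, however small the positive values are.

The procedure stretches $G=az^\top$, discards the examples that become long, and averages the rest. The main point of the proof (Appendix A.2) is that stretching stops after $O(d\log(N/\eta))$ steps, although $G$ has dimension $d(p+1)$.

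## 4. Robust structured prediction with a MAP oracle

In this section, we state our main result (§4.1) and show that its factor cannot be made constant (§4.2).

### 4.1 Main result

> **Theorem 1 (Robust structured prediction).** Let $x$ satisfy A.1–A.2. Given $\eta\in(0,1/2)$ with $\eta\ge\mathrm{opt}$, examples, and a MAP oracle, an algorithm running in time $\operatorname{poly}(p,d,\ell,\kappa,1/\eta)$ returns, with probability at least $0.9$, a matrix $W$ with
>
> $$\operatorname{err}(W)\le C\kappa^2\Big(d^2\log\frac{d|\mathcal Y|}{\eta}+d\log^2\frac1\eta\Big)\eta .$$
>
> The same bound holds for the probability that the SparseMAP loss of $W$ is nonzero.

Any known upper bound can be used for $|\mathcal Y|$. If $\mathrm{opt}$ is unknown, one tries geometrically spaced values of $\eta$ and validates.

**Algorithm.** We run the ellipsoid method over $W$. At each iterate:

1. Call an example *violated* if (1) fails, and let $r=y-y'$ for the structure $y'$ found by the oracle.
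2. If violations are rare enough, return $W$.
3. Round and slightly perturb $r$. Stretch and normalize the resulting vectors so that they are spread over $\mathbb R^d$.
4. Apply Proposition 2 and use its output, in the original coordinates, as the cut.

Appendix A.3 gives the parameters and the proof.

**Examples.** For binary structures and log-concave inputs, the bound is $O(d(d+\log(1/\eta))^2)\,\eta$. This covers sequences, alignments, spanning trees and permutation matrices. The same guarantee holds for the Hamming loss, with one more factor of $d$. For rankings of $d$ items, coded as vertices of the permutahedron, the factor is $d^3$ up to logarithms. On the instances of Proposition 1, the error is $O(h\log^2(1/h))$.

### 4.2 No constant factor is possible

We use a standard assumption on sparse parities with noise (cf. Alekhnovich, 2003). Draw a uniform secret $s\in\{\pm1\}^n$. An example consists of a uniform $i\in[n]^K$ and the sign $s_{i_1}\cdots s_{i_K}$, flipped with probability $\nu$. The assumption is that, for every $\nu\in(0,1/2)$ and all large constants $K$, no $\operatorname{poly}(n)$-time algorithm distinguishes $n^{K/4}$ such examples from examples with uniform signs with constant advantage.

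> **Proposition 3 (Hardness of constant factors).** Under this assumption, for no constant $C$ can an algorithm with a MAP oracle and running time $\operatorname{poly}(p,d)$ achieve error $C\cdot\mathrm{opt}+0.1$ with probability $0.9$. This holds even for Gaussian inputs, $\mathcal Y\subset\{-1,0,1\}^d$, and arbitrary efficiently computable predictors.

The proof, in Appendix A.4, adapts a reduction of Daniely (2016).

## 5. Robust learning with general Fenchel-Young losses

Theorem 1 is useful when some model predicts most labels exactly. With label proportions or inherently random labels, even a good model has positive loss on most examples. The natural objective is then the risk after outliers are removed.

> **Definition 3 (Trimmed risk).**
>
> $$\mathcal R_\eta(W)=\min_{\mathbb P(\mathcal B)\le\eta}\mathbb E\big[L_\Omega(Wz;y)\mathbf 1_{\mathcal B^c}\big]=\int_0^\infty\big[\mathbb P(L_\Omega(Wz;y)>t)-\eta\big]_+\,dt .$$

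This objective is not convex. It can nevertheless be approximated if we allow more trimming.

> **Theorem 2 (Trimmed risk minimization).** Let $x$ satisfy A.1–A.2, let $\operatorname{dom}(\Omega)$ have diameter at most $B$, where $B\ge2$, and let $\eta,\epsilon\in(0,1/2)$. Given examples and oracles for $L_\Omega$ and $\hat y_\Omega$, an algorithm running in time $\operatorname{poly}(p,d,\kappa,\log B,1/\eta,1/\epsilon)$ returns, with probability at least $0.9$, a matrix $W$ with
>
> $$\mathcal R_\beta(W)\le(1+\epsilon)\min_{\|W^\star\|\le B}\mathcal R_\eta(W^\star)+\frac1B,\qquad \beta=C\kappa^2d^3\log^3\!\Big(\frac{dB}{\eta}\Big)\frac\eta\epsilon .$$

The proof is in Appendix A.5. The theorem covers the logistic, sparsemax, Tsallis and SparseMAP losses, and the CRF loss whenever marginal inference is available. The norm of the comparator and the additive accuracy enter only through a logarithm.

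## 6. Related work

**Noise-tolerant classification.** Awasthi et al. (2017) achieve $O(\mathrm{opt})+\epsilon$ for homogeneous halfspaces under isotropic log-concave inputs. For $K$ classes and Gaussian inputs, Diakonikolas, Iakovidis, Kane and Zarifis (2025) obtain a constant factor in time exponential in $K/\epsilon$. Diakonikolas, Iakovidis and Ma (2026) obtain $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\epsilon$ in polynomial time.

The closest result is the $\tilde O(K\,\mathrm{opt})+\epsilon$ bound of Diakonikolas, Kane and Ma (2026) for log-concave inputs, obtained by combining binary classifiers. For unstructured classification, where $d=K$, their factor is smaller than our $\tilde O(K^2)$, although we return a single linear model. When $|\mathcal Y|$ is exponential, Theorem 1 improves both the factor and the running time exponentially.

**Rescaling and outlier removal.** Blum et al. (1998) and Cohen (1997) combined rescaling with averaged updates to tolerate random label flips, the latter within the ellipsoid method. Our two normalizations of residuals are versions of the transform of Forster (2002) and of the outlier removal of Dunagan and Vempala (2004). Applied directly to gradients, these tools lose a factor depending on the number of parameters. The new ingredient is the determinant bound behind Proposition 2, which removes the input dimension.

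**Robust convex optimization.** Long and Servedio (2010) showed that convex surrogates can be fragile in binary classification. Trimmed losses go back to Rousseeuw (1984). Robust gradient methods (Diakonikolas et al., 2019; Prasad et al., 2020) control the *absolute* gradient error, so their guarantees depend polynomially on a norm bound or a strong convexity constant.

## 7. Conclusion

A MAP oracle suffices for noise-tolerant structured prediction under log-concave inputs, and reweighting residuals makes every bounded-domain Fenchel-Young loss robust. Our guarantees require a noise rate that is inverse-polynomial in $d$, and we do not know the best exponent. It also remains to tolerate corrupted inputs and to replace the ellipsoid method by a practical solver.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Choose $\mathcal Y$ to contain $\pm e_1,\pm e_2$ and to have angular gaps at most $h$. For $x\sim\mathcal N(0,I_2)$, let $f_0(x)$ be the MAP structure for $x$, and $f_1(x)$ the one for $x$ rotated by $2h$. The angle between them lies in $[h,3h]$. Hence they always differ, and the entries of $D=\mathbb E[(f_0-f_1)z^\top]$ are at most $3h$ in absolute value.

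Put $\eta=11h$ and

$$\psi(x)=\big(1,\sqrt{\pi/2}\operatorname{sign}x_1,\sqrt{\pi/2}\operatorname{sign}x_2\big),\qquad m(x)=\frac{1-\eta}{2\eta}D\psi(x).$$

Then $\mathbb E[\psi z^\top]=I$ and $\|m(x)\|_1\le1$, so $\pm m(x)\in\operatorname{conv}(\mathcal Y)$.

For $j\in\{0,1\}$, distribution $j$ uses the label $f_j(x)$ with probability $1-\eta$, and otherwise a random label with mean $(2j-1)m(x)$. Both have $\mathbb E[yz^\top]=\frac{1-\eta}2\mathbb E[(f_0+f_1)z^\top]$, which proves the first claim. A prediction cannot equal both $f_0(x)$ and $f_1(x)$, which proves the second. ∎

### A.2 Proof of Proposition 2

We first show that a quadratic form with large determinant is rarely small.

> **Lemma 1.** There is a universal $C_1$ such that, for every $S\succeq0$ of order $p+1$ and every $t\ge1$, with probability at least $1-4e^{-t}$,
>
> $$\log\det(I+S)\le C_1(\kappa^2z^\top Sz+t).$$

**Proof of the lemma.** Let $Q=z^\top Sz$, and let $S'$ be the block of $S$ acting on $x$. Completing the square gives $Q\ge\sum_j\lambda_jw_j^2$. Here the $\lambda_j$ are the eigenvalues of $S'$, and the $w_j$ are the eigenbasis coordinates of a fixed translate of $x$.

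For the eigenvalues $\lambda_j\ge1$, A.2 and a Gaussian integral give

$$\mathbb E\exp\Big(-2\pi\kappa^2\sum_{\lambda_j\ge1}\lambda_jw_j^2\Big)\le\prod_{\lambda_j\ge1}(2\lambda_j)^{-1/2}\le\prod_{\lambda_j\ge1}(1+\lambda_j)^{-1/2}.$$

By Markov's inequality, $\sum_{\lambda_j\ge1}\log(1+\lambda_j)\le4\pi\kappa^2Q+2t$, except with probability $e^{-t}$.

Number the remaining eigenvalues as $1>\lambda_1\ge\lambda_2\ge\cdots$. Put $r_n=w_1^2+\dots+w_n^2$ and $\kappa_1=2\pi e^3\kappa^2$. An $n$-dimensional ball of radius $\sqrt{n/\kappa_1}$ has volume at most $(e\kappa)^{-n}$, so $\mathbb P(\kappa_1r_n<n)\le e^{-n}$. Summing over $n>t$ shows that, except with probability $2e^{-t}$, we have $\kappa_1r_n\ge n-t$ for all $n$. Summation by parts over these eigenvalues gives

$$\kappa_1Q\ge\sum_n(\lambda_n-\lambda_{n+1})(n-t)\ge\sum_j\log(1+\lambda_j)-t .$$

Together, the two cases give $\Lambda:=\log\det(I+S')\le C(\kappa^2Q+t)$.

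It remains to handle the constant coordinate. Fischer's inequality gives $\det(I+S)\le(1+S_{00})e^\Lambda$, and the triangle inequality gives $S_{00}\le2Q+2x^\top S'x$. By A.1 and Markov's inequality, $x^\top S'x\le4e^t\operatorname{tr}S'\le4e^{t+\Lambda}$, except with probability $e^{-t}$. Therefore $\log(1+S_{00})\le2Q+t+\Lambda+3$. ∎

**The procedure.** Stretch $G=az^\top$ from $A=I$ at level $\gamma=c\alpha/\kappa^2$. Writing $S=A-I$, use as weight the indicator of

$$\mathcal K=\{\langle G,SG\rangle\le Z\}.$$

On $\mathcal K$ we have $\|A^{1/2}G\|^2\le\|z\|^2+Z$, which bounds the variance of all estimates. By S.1, each step increases $\mathbb E\min\{\langle G,SG\rangle,Z\}$ by at most $2\gamma$. After $n$ steps,

$$\det A=2^n,\qquad \mathbb E[\langle G,SG\rangle\mathbf 1_{\mathcal K}]\le2\gamma n,\qquad \mathbb P(\mathcal K^c)\le2\gamma n/Z. \tag{3}$$

**Termination.** Let $t=\log(16N/\eta)$ and $n_0=\lceil80C_1dt\rceil=O(Z)$. Choose $c\le1/(20C_1)$ small enough that $2\gamma n_0/Z\le\alpha/4$. Suppose that $n_0$ steps are performed.

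For a unit vector $u\in\mathbb R^d$, let $J_u$ be the isometry $v\mapsto uv^\top$, and put $S_u=J_u^\top SJ_u$. For each unit eigenvector $v$ of $S_u$, Jensen's inequality gives

$$\log(1+v^\top S_uv)\ge\langle J_uv,(\log A)J_uv\rangle .$$

Summing over an eigenbasis, we get

$$\log\det(I+S_u)\ge\operatorname{tr}\big[(uu^\top\otimes I)\log A\big]. \tag{4}$$

Apply Lemma 1 to $S_u$ for each of the at most $N$ possible directions $u=a/\|a\|$. All these inequalities hold outside an event $\mathcal E$ of probability $\eta/4\le\alpha/4$. Multiplying by $\|a\|^2$ and using (4), we find that outside $\mathcal E$,

$$\operatorname{tr}\big[(aa^\top\otimes I)\log A\big]\le C_1\big(\kappa^2\langle G,SG\rangle+t\|a\|^2\big).$$

Integrate over $\mathcal K\setminus\mathcal E$. Its complement has probability at most $\alpha/2$ and $\|a\|\le1$, so $\mathbb E[aa^\top\mathbf 1_{\mathcal K\setminus\mathcal E}]\succeq\alpha I/2$. Since $\log A\succeq0$, (3) yields

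$$\frac{\log2}{2}\,\alpha n_0\le C_1(2\kappa^2\gamma n_0+16d\alpha t)\le0.3\,\alpha n_0 .$$

This is a contradiction. The procedure therefore stops earlier, with $\mathbb P(\mathcal K^c)\le\alpha/4$.

**Relative error.** Normalize $T$ so that $\langle T,A^{-1}T\rangle=1$, and put $\zeta=\langle G,T\rangle\mathbf 1_{\mathcal K}$. By S.2, $\mathbb E\zeta^2\ge\gamma$.

Let $T_1=A^{-1}T$. Then $T=T_1+ST_1$ and $\|T_1\|^2+\langle T_1,ST_1\rangle=1$. By Cauchy–Schwarz,

$$|\zeta|\le\|T_1z\|+\sqrt Z .$$

With $q=2+\log(1/\eta)$, inequality (2) gives $(\mathbb E|\zeta|^q)^{1/q}\le\Gamma:=7\sqrt Z$. By Hölder's inequality, every event $\mathcal B$ of probability at most $\eta$ satisfies

$$\mathbb E[|\zeta|\mathbf 1_{\mathcal B}]\le e\Gamma\eta,\qquad \mathbb E[\zeta^2\mathbf 1_{\mathcal B}]\le e^2\Gamma^2\eta .$$

The event $\{|\zeta|>e\Gamma\}$ has probability at most $\eta$, so $\gamma\le e\Gamma\,\mathbb E|\zeta|+e^2\Gamma^2\eta$. For $C$ large enough, the hypothesis on $\alpha$ gives $8e^2\Gamma^2\eta\le\epsilon\gamma$. Hence

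$$\mathbb E|\zeta|\ge\frac{\gamma}{2e\Gamma},\qquad \mathbb E[|\zeta|\mathbf 1_{\mathcal B}]\le\frac\epsilon4\,\mathbb E|\zeta| .$$

Let $g$ be an empirical mean with $\|A^{1/2}(g-\mathbb E[G\mathbf 1_{\mathcal K}])\|\le\epsilon\gamma/(8e\Gamma)$. Then $|\langle g,T\rangle-\mathbb E\zeta|\le\frac\epsilon4\mathbb E|\zeta|$ for all $T$ simultaneously. It follows that

$$|\langle g,T\rangle-\mathbb E\xi|\le\tfrac\epsilon2\,\mathbb E|\zeta|<\epsilon\,\mathbb E|\xi| .\qquad∎$$

### A.3 Proof of Theorem 1

We may assume that the claimed bound is below $1$.

**The ellipsoid method.** Let $\mathcal W$ be a ball of radius $r_0$ contained in $\{\|W\|\le2B\}$. Call $g$ a *cut* at $W$ if $\langle g,W'-W\rangle>0$ for all $W'\in\mathcal W$. Started from the larger ball, the ellipsoid method can receive at most $O(d^2p^2\log(2B/r_0))$ consecutive cuts (Grötschel et al., 1988, Chapter 3). If $\|W\|>2B$, then $-W$ is a cut, so we only consider iterates with $\|W\|\le2B$.

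**A comparator with a margin.** Take $W_0$ with $\operatorname{err}(W_0)\le2\eta$, and let $\tau=\eta/(\kappa|\mathcal Y|^2)$. The score difference of two structures under $W_0$ is either constant in $x$ or vanishes on a hyperplane. By A.2, $x$ is within $\tau$ of one of these hyperplanes with probability at most $\eta$. By A.1, $\|x\|>2\sqrt{p/\eta}$ with probability at most $\eta$.

Take a dyadic grid whose cells have diameter between $\tau/2$ and $\tau$. At each grid point $v$ of norm at most $2\sqrt{p/\eta}+1$ where $W_0$ has a unique maximizer $y(v)$, impose

$$\langle W(1,v),\,y(v)-y'\rangle\ge1+\tfrac12\|y(v)-y'\|^2\quad\text{for all }y'\ne y(v).$$

A large multiple of $W_0$ solves this finite system. A feasible rational system has a solution whose bit size is polynomial in the dimension and in the size of its largest inequality, regardless of the number of inequalities (Schrijver, 1986, Theorem 10.2). So there is a solution with $\|W^\star\|\le B$, for a computable $B$ with polynomial $\log B$. Enlarge $B$ to exceed $1$ and the diameter of $\mathcal Y$.

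With probability at least $1-4\eta$, all corners of the cell containing $x$ carry the label $y$. By convexity, we then have

$$\langle W^\star z,y-y'\rangle\ge1+\tfrac12\|y-y'\|^2\quad\text{for all }y'\neq y. \tag{5}$$

Let $\mathcal W$ be the ball of radius $\sqrt\eta/(8B)$ around $W^\star$.

**Residuals.** Let $\rho$ be the probability of a violation at the current $W$. Let $\rho_0$ be one quarter of the bound in the theorem. Estimate $\rho$ within $\rho_0/4$, and return $W$ if the estimate is at most $2\rho_0$. In that case both conclusions follow from (1). Otherwise $\rho\ge\rho_0>6\eta$, and we know a number $\hat\rho\in[\rho/2,\rho]$. We must produce a cut.

Put $s=\sqrt\eta/(64B\sqrt d)$. For a violated example, round $r=y-y'$ to the nearest point $\bar r$ of $2s\mathbb Z^d$. Set $a=\bar r+se$, where $e$ is independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Then $\|a-r\|\le2s\sqrt d$ and $s\le\|a\|\le2B$.

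Fix $W'\in\mathcal W$. By (5) and the failure of (1), $\langle r,(W^\star-W)z\rangle>1$. By (2) and Markov's inequality, each of the bounds

$$\|(W'-W^\star)z\|\le\frac1{2B},\qquad \|(W'-W)z\|\le\frac{16B}{\sqrt\eta}$$

fails with probability at most $\eta$. Thus, outside an event of probability $6\eta$, every violated example satisfies

$$\langle a,(W'-W)z\rangle>1-\tfrac12-\tfrac12=0. \tag{6}$$

Since $\rho>6\eta$, this also shows that $W'\ne W$.

**Normalization.** Under the law conditioned on a violation, stretch $a$ from $A=I$, with weight $1/(a^\top Aa)$ and level $1/(8d)$. Each step increases $\mathbb E\log(a^\top Aa)$ by at most $1/(4d)$.

For each $j$, one of the two vectors $\bar r\pm se_j$ has $a^\top Aa\ge s^2A_{jj}$, and both have $a^\top Aa\ge s^2$. After $n$ steps, Hadamard's inequality therefore gives

$$\log s^2+\frac{n\log2}{2d}\le\mathbb E\log(a^\top Aa)\le\log(4B^2)+\frac n{4d}.$$

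So stretching stops within $O(d\log(B/s))$ steps.

**The cut.** Set $\hat a=A^{1/2}a/\|A^{1/2}a\|$ on violated examples, and $\hat a=0$ on the others. Under the original law, S.2 gives $\mathbb E[\hat a\hat a^\top]\succeq\rho I/(8d)$, while $\mathbb E\|\hat a\|^2=\rho$. Moreover, $\hat a$ takes at most $2d|\mathcal Y|^2+1$ values.

Apply Proposition 2 with $\alpha=\hat\rho/(8d)$, $\epsilon=1$ and noise level $6\eta$. Its hypothesis on $\alpha$ holds because $\rho\ge\rho_0$. Taking $T=A^{-1/2}(W'-W)$ and using (6), we obtain

$$\langle A^{-1/2}g,\,W'-W\rangle>0 .$$

This holds for every $W'\in\mathcal W$, so $A^{-1/2}g$ is a cut. The algorithm must therefore return after polynomially many iterations. ∎

### A.4 Proof of Proposition 3

Let $t=\lceil K^{2/3}\rceil$. For $i\in[n]^K$, let $\phi(i)$ concatenate the one-hot encodings of all $\binom Kt$ subtuples of length $t$. Define

$$\mathcal Y=\{(\phi(i),\sigma\phi(i)):i\in[n]^K,\ \sigma=\pm1\}.$$

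Then $d=O(n^t)$, and the MAP oracle can be simulated by enumeration in time $\operatorname{poly}(n)$.

Given a parity example $(i,\sigma)$, draw a standard Gaussian $K\times n$ matrix $x$, and in each row $j$ swap the largest entry into position $i_j$. Since $i$ is uniform, $x$ remains standard Gaussian. Give it the label $(\phi(i),\sigma\phi(i))$.

Suppose the signs come from a secret $s$, and let $m(i)=|\{j:s_{i_j}=-1\}|$. Let $P$ be the polynomial of degree $t$ that equals $(-1)^m$ on $t+1$ consecutive integers nearest $K/2$. Both $\sum_jx_{j,i_j}$ and $P(m(i))$ are linear in $\phi(i)$. Hence, for every $\lambda>0$, some linear model gives the structure indexed by $(i,\sigma)$ the score

$$\sum_jx_{j,i_j}+\lambda\sigma P(m(i)).$$

As $\lambda\to0$, this model recovers $i$, and it predicts the parity whenever $m(i)$ lies in the interpolation window. With probability $1-o(1)$, the fraction of negative entries of $s$ is $1/2+o(1)$. Chebyshev's inequality then gives $\mathrm{opt}\le\nu+O(K^{-1/3})$.

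Choose $\nu$ small and $K$ large, so that $C\cdot\mathrm{opt}\le0.1$ and the learner's $n^{O(t)}$ examples number fewer than $n^{K/4}$. Its predictor then errs on a fresh example with overall probability at most $0.3+o(1)$. With uniform signs, that probability is at least $1/2$. This distinguishes the two cases. ∎

### A.5 Proof of Theorem 2

We may assume $\beta<1$, and we have $\beta\ge4\eta$. Let $b=\log(dB/\eta)$. Let $W^\star$ attain the minimum, with trimmed event $\mathcal B$, and let $\mathcal W$ be the ball of radius $1/(40B^2)$ around $W^\star$. We run the ellipsoid method as in Appendix A.3.

**Residuals.** At an iterate $W$, let $r=y-\hat y_\Omega(Wz)$ and $s=1/(320B^2\sqrt d)$. Round $r$ to $s\mathbb Z^d$ and add $se$, with $e$ independent and uniform on $\{\pm1\}^d$. The result $a$ satisfies $\|a-r\|\le2s\sqrt d$ and $\|a\|\le2B$. It takes $e^{O(db)}$ values.

**Normalization.** Let $n_1=O(db)$ be the least integer with $2^{n_1/d}\beta/(64B^2)>d/s^2$. Stretch $a$ from $A=\beta I/(64B^2)$ at level $\gamma=\beta/(32n_1)$, using as weight the indicator of $\mathcal V=\{a^\top Aa\le1\}$. During the first $n_1$ steps, S.1 gives

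$$\mathbb P(\mathcal V^c)\le\mathbb E\min\{a^\top Aa,1\}\le\beta/16+2\gamma n_1=\beta/8 .$$

If $n_1$ steps were performed, $A$ would have a unit eigenvector $v$ with eigenvalue above $d/s^2$. Flipping $e$ at the largest coordinate of $v$ changes $\langle v,a\rangle$ by at least $2s/\sqrt d$. So $\mathbb P(\mathcal V^c)\ge1/2$, a contradiction.

Thus stretching stops, with $\Sigma:=\mathbb E[aa^\top\mathbf 1_{\mathcal V}]\succeq\gamma A^{-1}$. Since $\|A^{1/2}a\|\le1$ on $\mathcal V$, polynomially many examples give an estimate with $\Sigma\preceq\hat\Sigma\preceq2\Sigma$. Put $M=\sqrt\gamma\,\hat\Sigma^{-1/2}$ and $\hat a=Ma\mathbf 1_{\mathcal V}$. Then

$$\|\hat a\|\le1,\qquad \tfrac\gamma2I\preceq\mathbb E[\hat a\hat a^\top]\preceq\gamma I .$$

Apply Proposition 2 with $\alpha=\gamma/2$ and accuracy $\epsilon/3$. Here $Z=O(d^2b+b^2)$, so the definition of $\beta$ ensures the hypothesis on $\alpha$. We pass $M^{-1}g$ to the ellipsoid method, stopping if it is zero.

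**Validity of the cut.** Put $Q=\mathcal R_\eta(W^\star)+1/(5B)$, and suppose $\mathcal R_{\beta/2}(W)>(1+\epsilon)Q$. Fix $W'\in\mathcal W$ and let $\Delta=W'-W$. By convexity of the loss,

$$\langle a,\Delta z\rangle\ge L_\Omega(Wz;y)-F,\qquad F:=L_\Omega(W'z;y)+|\langle a-r,\Delta z\rangle|\ge0 .$$

The loss is $B$-Lipschitz and $\|\Delta\|\le4B$, so (2) gives $\mathbb E[F\mathbf 1_{\mathcal B^c}]\le Q$. In particular, $\Delta\ne0$.

Let $\xi=\langle a,\Delta z\rangle\mathbf 1_{(\mathcal V\cap\mathcal K)\setminus\mathcal B}$. The event in this indicator has probability at least $1-\beta/2$. Therefore

$$\mathbb E\xi\ge\mathcal R_{\beta/2}(W)-Q>\epsilon Q,\qquad \mathbb E|\xi|\le\mathbb E\xi+2Q .$$

Proposition 2 with $T=M^{-1}\Delta$ gives

$$\langle M^{-1}g,\Delta\rangle>\big(1-\tfrac\epsilon3\big)\epsilon Q-\tfrac{2\epsilon}3Q>0 .$$

Thus $M^{-1}g$ is a cut.

**Selection.** It follows that one of polynomially many iterates satisfies

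$$\mathcal R_{\beta/2}(W)\le(1+\epsilon)Q\le(1+\epsilon)\mathcal R_\eta(W^\star)+1/B.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, a fresh polynomial-size sample estimates the distribution function of each iterate's loss uniformly within $\beta/4$. By Definition 3, the empirical trimmed risk at level $3\beta/4$ then lies between $\mathcal R_\beta$ and $\mathcal R_{\beta/2}$. We return the iterate that minimizes it. ∎

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.
- M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 2020.
- A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
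- E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. *FOCS*, 1997.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
- I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.
- I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.
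- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.
- B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- V. Niculae, A. Martins, M. Blondel, and C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018.
- A. Prasad, A. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 2020.
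- P. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 1984.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
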